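# A Contraction Proof for Stochastic Gradients under Nuisances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent is often run on an objective that contains an estimated nuisance parameter. Yu, Mehta, Luedtke, and Harchaoui (2025) bounded its mean squared error in this setting. The nuisance error enters their bound to the second power in general, and to the fourth power under Neyman orthogonality. We give a short proof of their theorem that follows only the conditional mean of the next iterate. The same argument proves their theorem on orthogonalized updates. Both results come out with smaller constants and a wider range of learning rates.

## 1 Introduction

Many targets in statistics and causal inference have the form

$$\theta_\star=\arg\min_{\theta\in\Theta}L(\theta,g_0),\qquad L(\theta,g)=\mathbb E_{Z\sim\mathbb P}[\ell(\theta,g;Z)],$$

where $\Theta\subseteq\mathbb R^d$ and the nuisance $g_0$ is an unknown element of a normed space $\mathcal G$. Given an estimate $\hat g$, a gradient oracle $S$, a learning rate $\eta>0$, and independent draws $Z_1,\dots,Z_n$ from $\mathbb P$, stochastic gradient descent (SGD) computes

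$$\theta^{(k)}=\theta^{(k-1)}-\eta\,S(\theta^{(k-1)},\hat g;Z_k).\tag{1}$$

Yu et al. (2025, Thm. 1) bound $\mathbb E\|\theta^{(n)}-\theta_\star\|^2$ when $S$ is the gradient of the loss. Their proof, the only earlier one we know, views each update as the minimizer of an auxiliary quadratic model. It bounds the excess risk from above and below along each sample path, and removes cross terms by two tuned applications of Young's inequality. This takes three lemmas and two corollaries. Their theorem on orthogonalized SGD (OSGD, their Thm. 3) has a separate proof with four more lemmas.

**Contributions.** We derive both theorems from one estimate on the conditional mean of the error $\delta^{(k)}=\theta^{(k)}-\theta_\star$:

$$\big\|\mathbb E_{Z_k}[\delta^{(k)}]\big\|\le(1-m\eta)\,\|\delta^{(k-1)}\|+m\eta\cdot\frac Bm .$$

Here $m$ is a contraction rate, and $B$ measures the effect of replacing $g_0$ by $\hat g$. The right side is a weighted average, so convexity bounds its square. Adding the conditional variance and summing a geometric series finishes the proof. The auxiliary model, the excess risk bounds, and the tuning all disappear, and one recursion serves all three guarantees. The ingredients are classical and are credited in Sec. 4.

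Sec. 2 fixes the setting and Sec. 3 states the results. The Appendix contains complete proofs, which use no lemma of Yu et al.

## 2 Orthogonal Statistical Learning

Write $\mathrm DF(x)[h]=\frac{\mathrm d}{\mathrm dt}F(x+th)|_{t=0}$. Higher derivatives are defined by iteration, and a subscript names the variable being differentiated. The *score* is $S_\theta(\theta,g;z)=\nabla_\theta\ell(\theta,g;z)$. An oracle written without $z$ stands for its mean under $\mathbb P$. Fix a ball $\mathcal G_r=\{g:\|g-g_0\|_{\mathcal G}\le r\}$.

**Definition 1 (Neyman Orthogonality).** The risk $L$ is *Neyman orthogonal* if

$$\mathrm D_g\mathrm D_\theta L(\theta_\star,g_0)[\theta-\theta_\star,g-g_0]=0\qquad\text{for all }\theta\in\Theta,\ g\in\mathcal G_r .$$

**Example 1 (Shifted Quadratic).** Let $\Theta=\mathcal G=\mathbb R$ and $g_0=0$, and let $Z$ be centered with finite variance. Take $\ell(\theta,g;z)=\frac\mu2\theta^2-\theta(c(g)+z)$ with $c(0)=0$, so that $\theta_\star=0$. For $\eta\le1/\mu$, the mean of the SGD iterate tends to $c(\hat g)/\mu$. The risk is orthogonal for $c(g)=\beta_1g^2/2$, but not for $c(g)=\alpha_1g$ with $\alpha_1>0$.

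## 3 Stochastic Gradient Optimization

**Notation and Assumptions.** Unmarked norms are Euclidean or spectral. The starting point $\theta^{(0)}$ is fixed. All nuisance estimates are independent of $Z_1,\dots,Z_n$, and expectations are conditional on them. Put $\Delta=\|\hat g-g_0\|_{\mathcal G}$. We use the following parts of Asm. 3 of Yu et al.

**Assumption 1.** There are constants $M\ge\mu>0$ and $K_1,\kappa_1,\alpha_1\ge0$ such that, for all $\theta\in\Theta$ and $g,\bar g\in\mathcal G_r$:

- (a) $\nabla_\theta L(\theta,g)=S_\theta(\theta,g)$.
- (b) $S_\theta(\theta_\star,g_0)=0$.
- (c) $L(\cdot,g)$ is $\mu$-strongly convex on $\Theta$, with $M$-Lipschitz gradient.
- (d) $\mathbb E\|S_\theta(\theta,g;Z)-S_\theta(\theta,g)\|^2\le K_1+\kappa_1\|\theta-\theta_\star\|^2$.
- (e) $|\mathrm D_g\mathrm D_\theta L(\theta_\star,\bar g)[\theta-\theta_\star,g-g_0]|\le\alpha_1\|\theta-\theta_\star\|\,\|g-g_0\|_{\mathcal G}$.

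As usual, strong convexity on $\Theta$ presupposes that $\Theta$ is convex. The set need not be open, closed, or of full dimension. Appx. C recovers the original SGD bounds even when (c) is read as a pair of quadratic inequalities on a nonconvex set.

**Stochastic Gradient Algorithm.** Take $S=S_\theta$ in (1). The faster rate requires Asm. 4 of Yu et al., which we restate.

**Assumption 2.** The risk is Neyman orthogonal, and there is $\beta_1>0$ such that, for all $\theta\in\Theta$ and $g,\bar g\in\mathcal G_r$,

$$|\mathrm D_g^2\mathrm D_\theta L(\theta_\star,\bar g)[\theta-\theta_\star,g-g_0,g-g_0]|\le\beta_1\|\theta-\theta_\star\|\,\|g-g_0\|_{\mathcal G}^2 .$$

**Theorem 1.** *Let Asm. 1 hold, let $\hat g\in\mathcal G_r$, and let $\theta^{(0)},\dots,\theta^{(n)}\in\Theta$ almost surely. Define $B$ in either of two ways:*

1. *Nuisance sensitive: $B=\alpha_1\Delta$.*
2. *Nuisance insensitive: $B=\beta_1\Delta^2/2$, provided Asm. 2 holds.*

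*If $\eta\le2/(M+\mu)$ and $\lambda:=\mu-\eta\kappa_1>0$, then*

$$\mathbb E\|\theta^{(n)}-\theta_\star\|^2\le(1-\lambda\eta)^n\|\theta^{(0)}-\theta_\star\|^2+\frac{B^2}{\mu\lambda}+\frac{K_1\eta}{\lambda}.\tag{2}$$

Yu et al. require $\eta\le\mu/(2(M\mu+\kappa_1))$. This implies $\eta\le1/(2M)$ and $\lambda\ge\mu/2$, so (2) gives

$$\mathbb E\|\theta^{(n)}-\theta_\star\|^2\le\Big(1-\frac{\mu\eta}2\Big)^n\|\theta^{(0)}-\theta_\star\|^2+\frac{2B^2}{\mu^2}+\frac{2K_1\eta}{\mu}.\tag{3}$$

The middle term is $2\alpha_1^2\Delta^2/\mu^2$ in the first case and $\beta_1^2\Delta^4/(2\mu^2)$ in the second. Thus (3) is both parts of their Thm. 1, with the noise term $4K_1\eta/\mu$ halved. When $\kappa_1=0$, Example 1 shows that the nuisance term $B^2/\mu^2$ in (2) cannot be reduced.

**Orthogonalized Stochastic Gradient Algorithm.** Now let $\mathcal G$ be a Hilbert space. Let $\mathrm D_g\ell(\theta,g;z)$ be a bounded linear functional, with $\mathbb E\,\mathrm D_g\ell(\theta,g;Z)[h]=\mathrm D_gL(\theta,g)[h]$. A bounded operator $\Gamma:\mathcal G\to\mathbb R^d$ has rows $\gamma^1,\dots,\gamma^d\in\mathcal G$. In terms of these,

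$$\|\Gamma\|_{\rm Fro}^2=\sum_j\|\gamma^j\|_{\mathcal G}^2,\qquad \Gamma\nabla_g\ell=(\mathrm D_g\ell[\gamma^j])_{j},\qquad \Gamma\nabla_gL=(\mathrm D_gL[\gamma^j])_{j}.$$

Yu et al. build an orthogonalizing operator $\Gamma_0$ by inverting the nuisance Hessian. That is, its rows solve

$$\mathrm D_g^2L(\theta_\star,g_0)[\gamma_0^j,h]=\mathrm D_gS_\theta^j(\theta_\star,g_0)[h]\qquad\text{for all }h\in\mathcal G,\tag{4}$$

where $S_\theta^j$ is the $j$th coordinate of $S_\theta$. Put $S_{\rm no}=S_\theta-\Gamma_0\nabla_g\ell$. Given an estimate $\hat\Gamma$ of $\Gamma_0$, OSGD is (1) with $S=S_\theta-\hat\Gamma\nabla_g\ell$.

The next result also uses their Asm. 6, restated with its constants as Asm. 3 in Appx. B. Write

$$\varepsilon=\|\hat\Gamma-\Gamma_0\|_{\rm Fro},\qquad\hat K=K_1+K_2\|\hat\Gamma\|_{\rm Fro}^2,\qquad\hat\kappa=\kappa_1+\kappa_2\|\hat\Gamma\|_{\rm Fro}^2 .$$

**Theorem 2.** *Let Asms. 1 and 3 hold, let $\hat g\in\mathcal G_r$, and let the OSGD iterates lie in $\Theta$ almost surely. If $0<\eta\le(\mu_{\rm no}-2\alpha_1\varepsilon)/(M_{\rm no}^2+4\hat\kappa)$, then*

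$$\mathbb E\|\theta^{(n)}-\theta_\star\|^2\le\Big(1-\frac{\mu_{\rm no}\eta}2\Big)^n\|\theta^{(0)}-\theta_\star\|^2+\frac{(\beta_2\Delta^2+2\alpha_2\Delta\varepsilon)^2}{\mu_{\rm no}^2}+\frac{4\hat K\eta}{\mu_{\rm no}} .$$

This contains their Thm. 3. Their condition

$$\eta\le\frac{\mu_{\rm no}-4\alpha_1\varepsilon}{12M_{\rm no}^2-3\mu_{\rm no}^2/2+4\hat\kappa}$$

implies ours, because $M_{\rm no}\ge\mu_{\rm no}$. Our middle term is at most $2(\beta_2^2\Delta^4+4\alpha_2^2\Delta^2\varepsilon^2)/\mu_{\rm no}^2$, where they have a leading factor of $3$. The other two terms agree.

## 4 Related Work

The setting, the OSGD algorithm, and the original theorems are due to Yu et al. (2025). Their OSGD proof already separates the noise from the mean step and linearizes the latter. It does not use symmetry of the Jacobian, so it allows learning rates only of order $\mu_{\rm no}/M_{\rm no}^2$. Their SGD theorem needs order $1/M$, which they reach through function values. Our Taylor expansion in the nuisance is the one they use, and it is standard in orthogonal learning (Foster and Syrgkanis, 2023).

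Contraction of the gradient step is textbook material (Polyak, 1987). The closest precedent for our mean estimate is the proof of Prop. 2 in Ahmadi and Shanbhag (2014). They split a deterministic, misspecified gradient step into a contraction and a perturbation at the optimum. Balakrishnan et al. (2017) use a similar split for gradient EM. Both assume a bound on the norm of the perturbation, whereas Asms. 1(e) and 2 control it only in the directions $\Theta-\theta_\star$. Our observation is that the conditional mean of the next error is itself such a direction, or a limit of them, and no other direction is needed.

Jiang and Shanbhag (2014) study stochastic approximation with a parameter learned in parallel. General analyses of biased SGD, such as Hu et al. (2017) and Ajalloeian and Stich (2020), assume a bound on the gradient error at every iterate. Thm. 1 controls the effect of the nuisance only at $\theta_\star$.

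One could also apply a nuisance-free analysis, such as that of Stich (2019), around the minimizer of $L(\cdot,\hat g)$; see Yu et al. (2025, Appx. F.1). That route needs a stationary point in $\Theta$, and it loses constants when the error and the variance condition are recentered.

**Conclusion.** The guarantees for SGD and OSGD under nuisances follow from one perturbed contraction of the conditional mean. In the SGD proof, Neyman orthogonality serves only to reduce the perturbation $B$.

# Appendix

## A Convergence Proofs for Stochastic Gradient

### A.1 Overview

When treating step $k$, we condition on $Z_1,\dots,Z_{k-1}$ and abbreviate

$$\theta=\theta^{(k-1)},\qquad\delta=\theta-\theta_\star,\qquad\bar\delta=\mathbb E_{Z_k}[\delta^{(k)}].$$

For $s\in[0,1]$, the point $g_s=g_0+s(\hat g-g_0)$ lies in $\mathcal G_r$.

**Proof Outline.**

1. Reduce the theorem to a bound on $\|\bar\delta\|$ (Lem. 3).
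2. Obtain that bound from contraction in $\theta$ (Lem. 4) and Taylor's theorem in $g$.

### A.2 Technical Lemmas

**Lemma 3 (Mean and variance).** *Let $B,K,\kappa\ge0$, $m\eta\le1$, and $\lambda:=m-\eta\kappa>0$. Suppose that at every step, almost surely,*

$$\|\bar\delta\|\le(1-m\eta)\|\delta\|+\eta B,\qquad\mathbb E_{Z_k}\|\delta^{(k)}-\bar\delta\|^2\le\eta^2(K+\kappa\|\delta\|^2).$$

*Then*

$$\mathbb E\|\delta^{(n)}\|^2\le(1-\lambda\eta)^n\|\delta^{(0)}\|^2+\frac{B^2}{m\lambda}+\frac{K\eta}\lambda .$$

*Proof.* The bound on $\|\bar\delta\|$ averages $\|\delta\|$ and $B/m$ with weights $1-m\eta$ and $m\eta$. Convexity of the square gives $\|\bar\delta\|^2\le(1-m\eta)\|\delta\|^2+\eta B^2/m$. Adding the variance,

$$\mathbb E_{Z_k}\|\delta^{(k)}\|^2\le(1-\lambda\eta)\|\delta\|^2+\eta B^2/m+\eta^2K .$$

Take expectations and iterate, using $\sum_{i\ge0}(1-\lambda\eta)^i=1/(\lambda\eta)$. ∎

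The second lemma is classical. We include a proof that covers every convex $\Theta$.

**Lemma 4 (The gradient step contracts).** *Let $f$ be $\mu$-strongly convex with $M$-Lipschitz gradient on $\Theta$. Let $T(u)=u-\eta\nabla f(u)$ with $\eta\le2/(M+\mu)$. For $u,v\in\Theta$ and $w\in\operatorname{span}(\Theta-\Theta)$,*

$$\langle T(u)-T(v),w\rangle\le(1-\mu\eta)\|u-v\|\,\|w\| .$$

*Proof.* Only derivatives along the affine hull of $\Theta$ are involved, so we may assume that $\Theta$ has interior. By continuity, we may take $u$ and $v$ to be interior points.

If $f$ is $C^2$, the Jacobian $I-\eta\nabla^2f$ of $T$ is symmetric with eigenvalues in $[1-M\eta,1-\mu\eta]$. Its norm is therefore at most $1-\mu\eta$, and the mean value inequality gives the claim.

Otherwise, apply this case to mollifications of $f$ near the segment $[u,v]$. Their gradients are averages of translates of $\nabla f$, so they keep the constants $\mu$ and $M$ and converge to $\nabla f$. ∎

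### A.3 Proof of Theorem 1

Let $f=L(\cdot,\hat g)$. For $u\in\Theta$, put $\phi(s)=\mathrm D_\theta L(\theta_\star,g_s)[u-\theta_\star]$. Asm. 1(b) and (e) give $\phi(0)=0$ and $|\phi'|\le\alpha_1\Delta\|u-\theta_\star\|$. Asm. 2, when it holds, gives $\phi'(0)=0$ and $|\phi''|\le\beta_1\Delta^2\|u-\theta_\star\|$. For either choice of $B$, Taylor's theorem yields

$$|\langle\nabla f(\theta_\star),u-\theta_\star\rangle|=|\phi(1)|\le B\|u-\theta_\star\| .\tag{5}$$

By continuity, this bound extends to $u$ in the closure $\overline\Theta$.

The point $T(\theta)=\theta_\star+\bar\delta$ is the conditional mean of the $\Theta$-valued vector $\theta^{(k)}$, so it lies in the closed convex set $\overline\Theta$. We may therefore apply Lem. 4 with $w=\bar\delta$, and (5) with $u=T(\theta)$:

$$\|\bar\delta\|^2=\langle T(\theta)-T(\theta_\star),\bar\delta\rangle-\eta\langle\nabla f(\theta_\star),\bar\delta\rangle\le\big((1-\mu\eta)\|\delta\|+\eta B\big)\|\bar\delta\| .$$

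This gives the first hypothesis of Lem. 3 with $m=\mu$, and $\mu\eta\le2\mu/(M+\mu)\le1$. The second hypothesis is Asm. 1(d), with $(K,\kappa)=(K_1,\kappa_1)$. The conclusion of the lemma is (2). ∎

## B Convergence Proofs for Orthogonalized Stochastic Gradient

### B.1 Overview

We verify the two hypotheses of Lem. 3 under the following conditions.

**Assumption 3.** There are positive constants $\mu_{\rm no},M_{\rm no},K_2,\kappa_2,\alpha_2,\beta_2$ such that, for all $\theta,\bar\theta\in\Theta$, $g,\bar g\in\mathcal G_r$, and $h,h'\in\mathcal G$:

- (a) $S_{\rm no}(\theta_\star,g_0)=0$ and $(\hat\Gamma-\Gamma_0)\nabla_gL(\theta_\star,g_0)=0$.
- (b) The Jacobian $J=\nabla_\theta S_{\rm no}(\theta,g)$ satisfies $\|J\|\le M_{\rm no}$ and $J+J^\top\succeq2\mu_{\rm no}I$.
- (c) $\operatorname{Var}(\mathrm D_g\ell(\theta,g;Z)[h])\le(K_2+\kappa_2\|\theta-\theta_\star\|^2)\|h\|_{\mathcal G}^2$.
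- (d) $|\mathrm D_g^2L(\theta,g)[h,h']|\le\alpha_2\|h\|_{\mathcal G}\|h'\|_{\mathcal G}$ and $|\mathrm D_\theta\mathrm D_gL(\bar\theta,g_0)[h,\theta-\theta_\star]|\le\alpha_1\|\theta-\theta_\star\|\,\|h\|_{\mathcal G}$.
- (e) $\|\mathrm D_g^2S_{\rm no}(\theta_\star,\bar g)[g-g_0,g-g_0]\|\le\beta_2\|g-g_0\|_{\mathcal G}^2$.

### B.2 Proof of Theorem 2

The mean error splits as

$$\bar\delta=\big[\delta-\eta\big(S_{\rm no}(\theta,\hat g)-S_{\rm no}(\theta_\star,\hat g)\big)\big]-\eta S_{\rm no}(\theta_\star,\hat g)+\eta(\hat\Gamma-\Gamma_0)\nabla_gL(\theta,\hat g).$$

*First term.* By (b) and $\sqrt{1+x}\le1+x/2$,

$$\|I-\eta J\|\le(1-2\eta\mu_{\rm no}+\eta^2M_{\rm no}^2)^{1/2}\le1-\eta\mu_{\rm no}+\eta^2M_{\rm no}^2/2 .$$

By the mean value inequality, the norm of the bracket is at most this factor times $\|\delta\|$.

*Second term.* The map $s\mapsto S_{\rm no}(\theta_\star,g_s)$ vanishes at $0$ by (a), and so does its derivative by (4). Hence (e) and Taylor's theorem give $\|S_{\rm no}(\theta_\star,\hat g)\|\le\beta_2\Delta^2/2$.

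*Third term.* Let $h$ be a row of $\hat\Gamma-\Gamma_0$. By (a), $\mathrm D_gL[h]$ vanishes at $(\theta_\star,g_0)$. Move from there to $(\theta,g_0)$ and then to $(\theta,\hat g)$. The two bounds in (d) give

$$|\mathrm D_gL(\theta,\hat g)[h]|\le(\alpha_1\|\delta\|+\alpha_2\Delta)\|h\|_{\mathcal G}.$$

Summing squares over the rows, $\|(\hat\Gamma-\Gamma_0)\nabla_gL(\theta,\hat g)\|\le\varepsilon(\alpha_1\|\delta\|+\alpha_2\Delta)$.

By the triangle inequality, the first hypothesis of Lem. 3 holds with

$$m=\mu_{\rm no}-\alpha_1\varepsilon-\eta M_{\rm no}^2/2,\qquad B=\beta_2\Delta^2/2+\alpha_2\Delta\varepsilon .$$

The second holds with $(K,\kappa)=(2\hat K,2\hat\kappa)$. To see this, use $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, Asm. 1(d), and Asm. 3(c) for each row of $\hat\Gamma$.

The condition on $\eta$ says exactly that $\lambda=m-2\eta\hat\kappa\ge\mu_{\rm no}/2$. It also gives $m\eta\le\mu_{\rm no}^2/M_{\rm no}^2\le1$. Since $m\ge\lambda$, we have $B^2/(m\lambda)\le4B^2/\mu_{\rm no}^2$ and $K\eta/\lambda\le4\hat K\eta/\mu_{\rm no}$. Lem. 3 now gives the theorem. ∎

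## C Discussion of Nonconvex Parameter Sets

Yu et al. do not state separately that $\Theta$ is convex. Their OSGD proof uses the segments $[\theta_\star,\theta]$, as ours does. Their SGD proof, however, uses Asm. 1(c) only through

$$\tfrac\mu2\|u-v\|^2\le f(u)-f(v)-\langle\nabla f(v),u-v\rangle\le\tfrac M2\|u-v\|^2\qquad(u,v\in\Theta),\tag{6}$$

where $f=L(\cdot,\hat g)$. For completeness, we give a direct proof of their Thm. 1 when only (6) is assumed, on an arbitrary set $\Theta$. It uses the same three instances of (6) as their proof, but needs no auxiliary model.

Normalize $f(\theta_\star)=0$. Inequality (5) still holds on $\Theta$, and with (6) it gives

$$f(u)\ge\tfrac\mu2\|u-\theta_\star\|^2-B\|u-\theta_\star\|\ge-\frac{B^2}{2\mu}.$$

Let $G=\nabla f(\theta)$, and let $V\le K_1+\kappa_1\|\delta\|^2$ be the variance of the score at $(\theta,\hat g)$. Their learning rate satisfies $M\eta\le1/2$. The upper and then the lower bound in (6) give

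$$-\frac{B^2}{2\mu}\le\mathbb E_{Z_k}f(\theta^{(k)})\le f(\theta)-\frac\eta2\|G\|^2+\frac{M\eta^2}2V\le\langle G,\delta\rangle-\frac\mu2\|\delta\|^2-\frac\eta2\|G\|^2+\frac{M\eta^2}2V .$$

Multiplying by $2\eta$ and rearranging,

$$\mathbb E_{Z_k}\|\delta^{(k)}\|^2=\|\delta-\eta G\|^2+\eta^2V\le(1-\mu\eta)\|\delta\|^2+\frac{\eta B^2}\mu+(1+M\eta)\eta^2V .$$

Their learning rate condition reads $\eta\kappa_1\le\mu(\frac12-M\eta)$, so $(1+M\eta)\eta\kappa_1\le\mu/2$. The right side is therefore at most $(1-\mu\eta/2)\|\delta\|^2+\eta B^2/\mu+\frac32\eta^2K_1$. Iterating gives (3) with noise term $3K_1\eta/\mu$, which is still within their bound. ∎
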